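\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bn}{\bar{n}}
\newcommand{\bp}{\bar{p}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\title{Sparse Stochastic Zeroth-Order Optimization with\\ Hidden Active Features: The Optimal Exponent is $7/18$}
\author{Claude}
\date{Autonomous unpublished manuscript}

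\begin{document}
\maketitle

\begin{abstract}
Two-point stochastic zeroth-order (SZO) methods can replace the dimension $n$ by the expected number $\bn$ of active features, provided they are told which features are active in each input. We ask what remains of this gain if they are not told. For convex Lipschitz losses in high dimension, we show that the optimal error after $N$ inputs decays as $N^{-7/18}$, up to logarithmic factors. This lies strictly between the rate $N^{-1/2}$ for visible features and the rate $N^{-1/4}$ obtainable from existing methods. We give an algorithm with error $\tilde{\bigO}((\bn/N)^{7/18})$ and prove that no method has a better exponent in $N$. Among methods that draw their perturbations independently of the feedback, the dependence on $\bn$ is optimal as well.
\end{abstract}

\section{Introduction}

Stochastic zeroth-order (SZO) methods minimize an expected loss from loss values alone. With two evaluations per input, the optimal error for convex Lipschitz losses in $n$ dimensions is of order $\sqrt{n/N}$ after $N$ inputs \cite{Duchi15,Shamir17}. For models with millions of word-based features, this guarantee is of little use. Sokolov, Hitschler, Ohta and Riezler \cite{Sokolov18} observed that a single input activates few of these features. By perturbing only the active ones, they obtained bounds stated in terms of the expected number $\bn$ of active features in place of $n$.

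Their method needs the active set of each input before it evaluates the loss. This is unavailable whenever the input stays with a user or inside a closed system, and the optimizer only submits weights and receives losses. The sparsity is still present, but it is hard to see how to use it. The active set changes with every input, neither the expected gradient nor the minimizer need be sparse, and two evaluations yield a single finite difference before the input is gone.

We determine the price of hiding the active features. We work with convex losses, where the rate for visible features, $\sqrt{\bn/N}$, gives a sharp point of comparison. Up to logarithms, the best bound we can derive from earlier work for hidden features is $\min\{\sqrt{n/N},(\bn/N)^{1/4}\}$. Our first result is an algorithm with error
\[
\tilde{\bigO}\big((\bn/N)^{7/18}\big).
\]
Its iteration complexity is $\tilde{\bigO}(\bn/\epsilon^{18/7})$, so the linear dependence on $\bn$ survives. The algorithm perturbs coordinates on widely different scales, so that the magnitude of a loss difference indicates which coordinate caused it. This fails when several active coordinates collide, and a second kind of perturbation estimates the part of the gradient that collisions remove. Our second result is a lower bound showing that the exponent $7/18$ is optimal for all methods, already for $\bn=1$ and affine losses. The obstruction comes from rare inputs with many weakly active features, which a bound on the \emph{expected} number of active features permits. The algorithm needs loss values with polynomially many bits, and we show that this too is unavoidable.

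\section{Related Work}

Two-point feedback was analyzed in \cite{Agarwal10,Nesterov17}, and its optimal dependence on the dimension was found in \cite{Duchi15,Shamir17}. Perturbations restricted to a set of coordinates known to the learner are studied in \cite{Sokolov18,Ohta20}. Another line of work obtains logarithmic or smaller dependence on $n$ when the objective itself has sparse or compressible gradients, or a sparse minimizer \cite{Wang18,Bala18,Cai22,Qiu24}. We assume neither. Sparse loss vectors with changing supports appear in multi-armed bandits \cite{Kwon16,Bubeck18}, where the domain is the simplex and each observation belongs to a known coordinate. Dorn \cite{Dorn26} compares known and unknown sparsity patterns in a different model, that of finite sums with gradient queries. We know of no earlier study of hidden active sets under a bound on their expected size.

Several of our tools are borrowed. Li and Zhang \cite{Li13} recover a fixed sparse vector from many measurements by using design entries of very different magnitudes and inspecting ratios of measurements to entries; a sparse design is used in \cite{Li14}. Our basic estimator follows this idea. Sampling entries in proportion to their size is familiar from \cite{Duffield07}, and the use of Legendre kernels to cancel nonlinear terms from \cite{Polyak90,Bach16}. We linearize nonsmooth losses as in \cite{Duchi15}, use exponentiated gradient updates \cite{Kivinen97}, add the iterates of several learners as in \cite{Cutkosky19}, and handle the constraint as in \cite{Cutkosky18}. Like \cite{Duchi15}, we derive lower bounds by Assouad's method. The new ingredients are the collision estimator of Lemma~\ref{lem:collision}, the trade-off of Lemma~\ref{lem:level}, and the hard distribution of Section~\ref{sec:lower}.

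\section{Zeroth-Order Optimization with Hidden Active Features}

\subsection{Problem Statement}

Let $\norm{\cdot}$ be the Euclidean norm and $\B$ its unit ball in $\R^n$. We consider
\begin{align}
\min_{w\in\B} f(w),\qquad f(w):=\E_x[F(w,x)].
\end{align}
Each $F(\cdot,x):\R^n\to\R$ is convex and $1$-Lipschitz, and depends only on the coordinates in an \emph{active set} of size $\bn(x)$. We assume that $f$ is finite and that
\begin{align}
\E_x[\bn(x)]\le\bn
\end{align}
for a known $\bn\ge1$. For Lipschitz constant $L_0$ and a ball of radius $R_0$, all errors are multiplied by $L_0R_0$.

In round $t=1,\dots,N$, a fresh input $x_t$ is drawn, and the method evaluates $F(\cdot,x_t)$ at two points of $2\B$. It sees the two values, but neither $x_t$ nor its active set. The second point may depend on the first value. Finally the method returns $\hat w\in\B$, and its \emph{error} is $\E f(\hat w)-\min_\B f$. We call a method \emph{oblivious} if the $N$ differences between its two query points can be drawn before any value is seen. The query points themselves may still be adaptive. The usual two-point methods are oblivious, and so is ours.

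Two baselines follow from the analysis in \cite{Duchi15}. Let $g$ be a gradient of $F(\cdot,x)$. If the active set is visible, let $u$ consist of random signs on that set. Then $\ip{g}{u}u$ is unbiased for $g$ with second moment at most $\bn(x)$, which gives error $\bigO(\sqrt{\bn/N})$. If the set is hidden, note that zeroing all coordinates of a minimizer below $\epsilon/\sqrt{\bn}$ costs at most $\epsilon$ and leaves a vector of $\ell_1$-norm at most $\sqrt{\bn}/\epsilon$. Mirror descent in $\ell_1$ with dense random signs then has error $\tilde{\bigO}(\epsilon+\sqrt{\bn/N}/\epsilon)$, which is $\tilde{\bigO}((\bn/N)^{1/4})$ for the best $\epsilon$.

\subsection{Gradient Estimation from One Measurement}

Our upper bound is trivial for $N<32\bn$, so in the rest of this section $N\ge32\bn$. Put
\begin{align}
\epsilon=(\bn/N)^{7/18},\qquad V=\epsilon^2N=\bn\,\epsilon^{-4/7},\qquad
\delta=\frac1{nN},\qquad \ell=\lceil\log_2(nN^3)\rceil .
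\label{eq:params}
\end{align}
Then $\epsilon\le1/2$ and $2\bn\le V\le N$. We write $\alpha\lesssim\beta$ if $\alpha\le C\ell^C\beta$ for an absolute constant $C$.

We first treat a finite difference as an exact linear measurement. An \emph{estimator} is a random pair $(u,\Psi)$ of a direction $u\in\R^n$ and a decoder $\Psi:\R\to\R^n$. Its output on a vector $g$ is $\hat g=\Psi(\ip{g}{u})$. Its \emph{size} is a deterministic bound on $\sup_y\norm{\Psi(y)}_\infty$. In all our constructions, $\norm{u}$ and the Lipschitz constant of $\Psi$ are at most $e^{\bigO(n^2N)}$.

The \emph{sum} of $m$ estimators picks one of them uniformly and multiplies its output by $m$, so it still uses one measurement. Means add. The second moment is $m$ times the sum of the second moments, and the size is $m$ times the largest size.

Throughout this subsection, $g$ is fixed, $\norm{g}\le1$, and $k=\norm{g}_0$. The estimators do not know $k$.

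\paragraph{Multiscale Perturbations.}
Let $\D(p,B)$ be the law of the vector with entries $u_j=\beta_j\sigma_je^{-\tau_j}$. Here $\beta_j$ is Bernoulli with mean $p$, $\sigma_j$ is a uniform sign, $\tau_j$ is uniform on $[0,B]$, and all are independent. Define
\[
Z_j=\sum_{i\ne j}g_iu_i,\qquad W_j=e^{\tau_j}|Z_j|,\qquad \bp=\min\{1,pk\}.
\]
Given $\beta_j=1$, the ratio $\ip{g}{u}/u_j$ equals $g_j\pm W_j$ with an independent uniform sign. Thus $W_j$ measures the collision of coordinate $j$ with the other coordinates. It is independent of $\beta_j$, and
\begin{align}
\Prb(W_j>0)\le\bp,\qquad W_j\text{ has density at most }\frac{\bp}{Bt}\text{ at each }t>0.
\label{eq:density}
\end{align}
For $a>0$, let $\psi_a$ be the odd function with $\psi_a(y)=\max\{0,\min\{y,2a-y\}\}$ for $y\ge0$. It is $1$-Lipschitz, equals the identity on $[-a,a]$, and vanishes outside $[-2a,2a]$. We apply it to vectors coordinatewise. The basic estimator is
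\begin{align}
G^a_j=\frac1p\,\psi_a\Big(\frac{\ip{g}{u}}{u_j}\Big)\ \text{ if }\beta_j=1,\qquad G^a_j=0\ \text{ otherwise}.
\end{align}
Its moments are computed in the supplementary material.

\begin{lemma}\label{lem:basic}
The estimator $G^a$ has size $a/p$, and
\begin{align*}
\big|\E G^a_j-\psi_a(g_j)\Prb(W_j\le a)\big|\le\frac{4\bp|g_j|}{B},\qquad
\E(G^a_j)^2\le\frac{9\min\{g_j^2,a^2\}}{p}+\frac{18a^2k}{B}.
\end{align*}
\end{lemma}

For very large $B$, the terms in $1/B$ are negligible. We can then treat each range of magnitudes separately, with a sampling rate proportional to the magnitude.

\begin{lemma}\label{lem:large}
Let $1\le M\le N$ and $a\ge1/M$. There is an estimator of size $\lesssim M$ with
\[
\norm{\E\hat g-(g-\psi_a(g))}_1\lesssim k/M+n\delta,\qquad
\E\hat g_j^2\lesssim M\min\{|g_j|,g_j^2/a\}+\delta .
\]
\end{lemma}
\begin{proof}
If $a\ge1$, take $\hat g=0$. Otherwise let $b$ range over those of $a,2a,4a,\dots$ that are below $1$. There are at most $\ell$ of them. The functions $\Delta_b=\psi_{2b}-\psi_b$ satisfy $\sum_b\Delta_b(y)=y-\psi_a(y)$ for $|y|\le1$. Since $\Delta_b$ vanishes on $[-b,b]$, we also have $|\Delta_b(y)|\le2y^2/b$.

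For each $b$, form $G^{2b}-G^b$ from a common direction $u\sim\D(p,B)$ with $p=b/M$ and $B=n/\delta$. This estimator has size $3M$. Lemma~\ref{lem:basic} and \eqref{eq:density} give
\begin{align*}
\big|\E(G_j^{2b}-G_j^b)-\Delta_b(g_j)\big|
&\le|\Delta_b(g_j)|\,\Prb(W_j>b)+\Prb(b<W_j\le2b)+\frac8B
\le\frac{2kg_j^2}{M}+9\delta,\\
\E(G_j^{2b}-G_j^b)^2&\le90M\min\{g_j^2/b,\,b\}+180\delta .
\end{align*}
The last minimum is at most $\min\{|g_j|,g_j^2/a\}$. Take the sum of these estimators over $b$.
\end{proof}

\paragraph{Correcting for Collisions.}
Lemma~\ref{lem:basic} shows that collisions shrink coordinate $j$ by the unknown factor $\Prb(W_j\le a)$. The missing part $g_j\Prb(W_j>a)$ can be estimated directly. To do so, we add a small dense perturbation to a randomly rescaled multiscale perturbation, and discard the measurement unless it lies in a window that the dense part alone almost never reaches. The multiscale part then acts as a trigger, and the dense part reads off $g$. Because the trigger seldom fires on sparse inputs, the variance per coordinate can be far below that of an ordinary dense perturbation.

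Let $B'=B+\ell$ and $\nu=(8\ell)^{-1/2}$. Draw independently $u\sim\D(p,B)$ and uniform variables $\tau_0\in[0,B]$, $\tau'\in[0,B']$, $\lambda\in[-1,1]$ and $\xi\in\{\pm1\}^n$. The direction and the output are
\begin{align}
u'=\frac{e^{\tau_0-\tau'}}{a}\,u+\nu\lambda\xi,\qquad
\hat g_j=\frac{1-\beta_j}{1-p}\cdot\frac{B'}{\nu}\,Q(\lambda)\,\xi_j\,\chi(\ip{g}{u'}).
\label{eq:collision}
\end{align}
The window $\chi$ is the odd function that equals $6y^2(y-1)(2-y)$ on $[1,2]$ and vanishes elsewhere on $[0,\infty)$. The kernel is $Q=\sum_{i\le\ell}(2i+1)P_i'(0)P_i$, where $P_i$ are the Legendre polynomials. The next lemma is proved in the supplementary material.

\begin{lemma}\label{lem:collision}
Let $p\le1/2$, $1\le B\le N$ and $a\ge1/N$. The estimator \eqref{eq:collision} has size $\lesssim B$, and
\[
\big|\E\hat g_j-g_j\Prb(W_j>a)\big|\lesssim\bp|g_j|/B+\delta,\qquad
\E\hat g_j^2\lesssim\bp B+\delta .
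\]
\end{lemma}

A wide range of scales helps in Lemma~\ref{lem:basic} and hurts in Lemma~\ref{lem:collision}. We balance the two separately for each magnitude $\omega$ that a coordinate of the minimizer may have. Small weights tolerate bias, so they need no correction. Large weights are few, so they tolerate the variance of the correction.

\begin{lemma}\label{lem:level}
Let $\epsilon/\sqrt{\bn}\le\omega\le1$ and $M=\omega\bn/\epsilon$. There is an estimator of size $\lesssim M$ such that
\[
\omega\norm{\E\hat g-g}_1\lesssim\epsilon\,(1+k/\bn),\qquad
\sum_jz_j\,\E\hat g_j^2\lesssim\omega V(1+k/\bn)
\]
for every $z\in[0,2\omega]^n$ with $\norm{z}_1\le2/\omega$.
\end{lemma}
\begin{proof}
We have $1\le M\le N$. Terms in $\delta$ can be ignored, because $n\delta\le\epsilon$ and $\delta\le\omega^2$. For the first claim it suffices to bound the bias by $k/M$, as $\omega k/M=\epsilon k/\bn$.

Suppose $M\le V/\sqrt{\bn}$. Use Lemma~\ref{lem:large} with $a=1/M$. The omitted part has $\norm{\psi_a(g)}_1\le k/M$. The weighted second moment is $\lesssim\omega M\norm{g}_1\le\omega V\sqrt{k/\bn}$.

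Suppose $M>V/\sqrt{\bn}$, and set
\[
p=1/V,\qquad a=M/V,\qquad B=M/\sqrt V .
\]
Since $M^2\ge V$, we have $1\le B\le M$ and $a\ge1/M$. Take the sum of the estimators of Lemmas~\ref{lem:basic}, \ref{lem:large} and \ref{lem:collision}. Each has size $\lesssim M$. The main terms of their means add up to
\[
\psi_a(g_j)\Prb(W_j\le a)+g_j-\psi_a(g_j)+g_j\Prb(W_j>a)
=g_j+\big(g_j-\psi_a(g_j)\big)\Prb(W_j>a).
\]
Using $|y-\psi_a(y)|\le y^2/a$, $\bp\le\sqrt{pk}$ and $\norm{g}_1\le\sqrt k$, we get
\[
\norm{\E\hat g-g}_1\lesssim\frac{pk}{a}+\frac{k\sqrt p}{B}+\frac kM=\frac{3k}{M}.
\]
For the second moments, note that $1/p=M/a=V$ and $a^2/B=pB=MV^{-3/2}$. Hence $\E\hat g_j^2\lesssim Vg_j^2+kMV^{-3/2}$, and the weighted sum is $\lesssim\omega V+kM/(\omega V^{3/2})$. Finally, by $\omega=M\epsilon/\bn$ and \eqref{eq:params},
\[
\frac{\bn M}{\omega V^{3/2}}
=\omega V\,\frac{\bn^3}{M\epsilon^2V^{5/2}}
\le\omega V\,\frac{\bn^{7/2}}{\epsilon^2V^{7/2}}=\omega V. \qedhere
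\]
\end{proof}

\subsection{Convergence Analysis}

Algorithm~\ref{alg}, SZO with Multiscale Perturbations (SZO-MP), runs one learner for each magnitude in $\Omega=\{1,\frac12,\frac14,\dots\}\cap[\epsilon/\sqrt{\bn},1]$. Note that $|\Omega|\le\ell$. Learner $\omega$ works on
\[
\mathcal Z_\omega=\{z=(z^+,z^-)\in[0,\omega]^{2n}:\norm{z}_1\le2/\omega\}
\]
with the divergence $D(z,z')=\sum_i(z_i\ln(z_i/z'_i)-z_i+z'_i)$.

\begin{algorithm}[H]
\caption{SZO-MP}\label{alg}
\begin{algorithmic}[0]
\STATE Input: learning rates $h_\omega$, difference parameter $\mu>0$.
\STATE Initialize every entry of $z_1^\omega$ to $\omega/(2n)$, for each $\omega\in\Omega$.
\FOR{$t=1,\dots,N$}
\STATE Set $v_t^\omega=z_t^{\omega,+}-z_t^{\omega,-}$, $\;v_t=\sum_\omega v_t^\omega$, $\;w_t=v_t/\max\{1,\norm{v_t}\}$, $\;e_t=w_t\ind{\norm{v_t}>1}$.
\STATE Draw $\omega_t$ uniformly from $\Omega$, and $(u_t,\Psi_t)$ from the estimator of Lemma~\ref{lem:level} for $\omega_t$.
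\STATE Draw $y_t$ uniformly from $w_t+\epsilon\B$, and observe $Y_t=\big(F(y_t+\mu u_t,x_t)-F(y_t,x_t)\big)/\mu$.
\STATE For each $\omega$, set $c_t^\omega=e_t+|\Omega|\,\ind{\omega=\omega_t}\Psi_t(Y_t)$.
\STATE For each $\omega$, update $z_{t+1}^\omega=\argmin_{z\in\mathcal Z_\omega}\;h_\omega\ip{c_t^\omega}{z^+-z^-}+D(z,z_t^\omega)$.
\ENDFOR
\STATE Return $\hat w=\frac1N\sum_tw_t$.
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:level}, there is a deterministic $\Gamma$ with $1\le\Gamma\lesssim1$ such that $\norm{c_t^\omega}_\infty\le\Gamma\omega\bn/\epsilon$ for all $t$ and $\omega$.

\begin{thm}\label{thm:upper}
Let $h_\omega=\epsilon/(\Gamma\omega V)$ and $\mu=e^{-Cn^2N}$ for a large absolute constant $C$. Then Algorithm~\ref{alg} is oblivious, queries only points of $2\B$, and satisfies
\[
\E f(\hat w)-\min_{\B}f\lesssim(\bn/N)^{7/18}.
\]
\end{thm}
\begin{proof}
The vectors $\mu u_t$ are drawn from a fixed distribution and have norm at most $1/2$. This gives the first two claims.

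\emph{Linearization.} Let $f_\epsilon(w)$ be the average of $f$ over $w+\epsilon\B$. This function is convex and within $\epsilon$ of $f$. Its gradient is $\frac n\epsilon\E[f(w+\epsilon\zeta)\zeta]$ for $\zeta$ uniform on the unit sphere \cite{Flaxman05}, and is therefore $(n/\epsilon)$-Lipschitz. The gradient $g_t=\nabla F(y_t,x_t)$ exists almost surely, with $\norm{g_t}\le1$ and $\norm{g_t}_0\le\bn(x_t)$. Given the past, it has mean $\nabla f_\epsilon(w_t)$ and is independent of $(\omega_t,u_t,\Psi_t)$.

By convexity, $Y_t-\ip{g_t}{u_t}\ge0$. Given the past and $(\omega_t,u_t,\Psi_t)$, this difference has mean
\[
\frac{f_\epsilon(w_t+\mu u_t)-f_\epsilon(w_t)}{\mu}-\ip{\nabla f_\epsilon(w_t)}{u_t}\le\frac{\mu n\norm{u_t}^2}{\epsilon}.
\]
By the choice of $\mu$, the conditional mean of $\norm{\Psi_t(Y_t)-\Psi_t(\ip{g_t}{u_t})}_\infty$ is thus at most $\delta/N$. Sizes are $\lesssim N$, so using $Y_t$ changes the mean and the second moment of each coordinate by $\lesssim\delta$. These terms are absorbed as in Lemma~\ref{lem:level}. The bounds of that lemma are affine in $k$, so we may average them over $x_t$. With $\E_t$ denoting expectation given the past, and using $\norm{e_t}\le1$, we obtain
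\begin{align}
\omega\norm{\E_t[c_t^\omega-g_t-e_t]}_1\lesssim\epsilon,\qquad
\E_t\sum_j(z_{t,j}^{\omega,+}+z_{t,j}^{\omega,-})(c_{t,j}^\omega)^2\lesssim\omega V.
\label{eq:moments}
\end{align}

\emph{Splitting the minimizer.} Let $w^\circ$ arise from a minimizer by zeroing all entries of absolute value at most $\frac12\min\Omega$, which is less than $\epsilon/\sqrt{\bn}$. This changes $F(\cdot,x)$ by at most $\epsilon\sqrt{\bn(x)/\bn}$, so $f(w^\circ)\le\min_\B f+\epsilon$. Write $w^\circ=\sum_\omega w^\omega$, where $w^\omega$ keeps the entries with absolute value in $(\omega/2,\omega]$. Then $\norm{w^\omega}_1\le2/\omega$, so the positive and negative parts of $w^\omega$ form a point $z_*^\omega\in\mathcal Z_\omega$. Moreover $D(z_*^\omega,z_1^\omega)\le\frac2\omega\ln(2n)+\omega\lesssim1/\omega$.

\emph{One learner.} We have $h_\omega\norm{c_t^\omega}_\infty\le\bn/V\le1$. The update is a multiplicative step followed by a $D$-projection onto $\mathcal Z_\omega$, and the projection does not increase $D(z_*^\omega,\cdot)$. From $e^{-y}\le1-y+y^2$ for $|y|\le1$ we get
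\[
h_\omega\ip{c_t^\omega}{v_t^\omega-w^\omega}\le D(z_*^\omega,z_t^\omega)-D(z_*^\omega,z_{t+1}^\omega)
+h_\omega^2\sum_j(z_{t,j}^{\omega,+}+z_{t,j}^{\omega,-})(c_{t,j}^\omega)^2 .
\]
Sum over $t$, and apply \eqref{eq:moments} together with $\norm{v_t^\omega-w^\omega}_\infty\le2\omega$. Since $V=\epsilon^2N$,
\begin{align}
\E\sum_t\ip{g_t+e_t}{v_t^\omega-w^\omega}\lesssim\frac1{\omega h_\omega}+Nh_\omega\omega V+\epsilon N\lesssim\epsilon N.
\label{eq:regret}
\end{align}

\emph{Combining the learners.} If $\norm{v_t}>1$, then $\ip{g_t}{w_t-v_t}\le\norm{v_t}-1\le\ip{e_t}{v_t-w^\circ}$. So in all cases $\ip{g_t}{w_t-w^\circ}\le\ip{g_t+e_t}{v_t-w^\circ}$. Summing \eqref{eq:regret} over $\Omega$ and using the convexity of $f_\epsilon$ gives $\E f_\epsilon(\hat w)-f_\epsilon(w^\circ)\lesssim\epsilon$, which proves the theorem.
\end{proof}

The linearization step also absorbs errors of at most $\mu^2$ in the loss values, since these change $Y_t$ by at most $2\mu$. Solving for $N$ gives the iteration complexity.

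\begin{corr}\label{corr:upper}
With hidden active features, any error $\epsilon\in(0,1)$ is attained after $N=\tilde{\bigO}(\bn/\epsilon^{18/7})$ rounds, where $\tilde{\bigO}$ hides powers of $\log(2n\bn/\epsilon)$. Loss values accurate to $\bigO(n^2N)$ bits suffice.
\end{corr}

\section{Lower Bounds}\label{sec:lower}

In this section, $c,C>0$ denote absolute constants that may change from line to line.

\paragraph{A Hard Distribution.}
Fix integers $K\ge1$ and $1\le r\le\bn$, and put
\[
q=K^{-2},\qquad s=\lfloor\bn\rfloor K^2,\qquad d=sK.
\]
Only the first $d$ coordinates are used. Draw independently uniform subsets $S,T\subseteq\{1,\dots,d\}$ of sizes $r$ and $s$, a uniform $\kappa\in\{1,\dots,K\}$, and standard Gaussian vectors $\gamma,\gamma'\in\R^d$. A set in a subscript zeroes the coordinates outside that set. We call $g'=2^{-\kappa}\gamma'_T/\sqrt s$ the \emph{clutter}. For $\theta\in\{\pm1\}^d$, let
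\begin{align}
g=\begin{cases}
(\theta+\gamma)_S/\sqrt r+g'&\text{with probability }q/8,\\
12\,g'&\text{with probability }q/8,\\
12\,\gamma_S/\sqrt r&\text{with probability }1/2,\\
0&\text{otherwise.}
\end{cases}
\label{eq:hard}
\end{align}
Then $\E\norm{g}_0\le\frac q8(r+2s)+\frac r2\le\bn$, and $\E g=\eta\,\theta/\sqrt d$ with $\eta=\frac q8\sqrt{r/d}$.

The parameters are motivated by an informal count, which we give for $\bn=r=1$. Only the first case of \eqref{eq:hard} carries information about $\theta$, and there are three natural ways to extract it. A method can avoid the clutter by perturbing a fraction $q$ of the coordinates, at variance $1/q$. It can spread all coordinates over the roughly $K$ scales that lie above the clutter, at variance $d/K$. Or it can use the clutter as a trigger, which requires guessing $\kappa$, at variance $qKd$. Our parameters make all three equal to $K^2$. As $\eta\approx K^{-7/2}$, this suggests that $K^2/\eta^2\approx\eta^{-18/7}$ rounds are needed.

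\paragraph{Information in One Measurement.}
The next lemma covers every possible direction. Fix $u\in\R^d$ and put
\[
R=\norm{u_S}/\sqrt r,\qquad m_\theta=\ip{\theta_S}{u}/\sqrt r,\qquad A=2^{-\kappa}\norm{u_T}/\sqrt s .
\]
The law of $\ip{g}{u}$ is the finite mixture
\begin{align}
P_\theta=\tfrac q8\,\E\,\N(m_\theta,R^2+A^2)+\tfrac q8\,\E\,\N(0,144A^2)+\tfrac12\,\E\,\N(0,144R^2)+\big(\tfrac12-\tfrac q4\big)\N(0,0).
\label{eq:mixture}
\end{align}
Write $[y]=\lceil\log_2y\rceil$, with $[0]=-\infty$. For integers $i$, let $\rho_i=\Prb([R]=i)$ and $\pi_i=\Prb([A]=i)$. Let $\theta^j$ be $\theta$ with entry $j$ flipped, and define
\[
I(\theta,u)=\sum_{j\le d}\KL(P_\theta\,\|\,P_{\theta^j}),\qquad J=\sum_{i:\,\rho_i>0}\Prb(A\le2^i).
\]

\begin{lemma}\label{lem:info}
Let $P_\theta$ be given by \eqref{eq:mixture} for any $q\in(0,1]$, any $r\le d$, and any $A\ge0$ that takes finitely many values and is independent of $S$. Then the average of $I(\theta,u)$ over $\theta$ is at most
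\[
C\,\frac rd\Big(q^2J+q\max_i\pi_i\Big).
\]
If $r=1$, this bound holds for each $\theta$.
\end{lemma}

The proof is in the supplementary material. We now derive the main lower bound.

\begin{thm}\label{thm:lower}
Let $n\ge C(\bn^2N\ln(2N))^{1/3}$.
\begin{enumerate}
\item[(a)] If $N\ge\bn^2$, every method has error at least $c\,\bn^{5/18}N^{-7/18}/\ln(2N)$ on some instance.
\item[(b)] If $N\ge\bn$, every oblivious method has error at least $c\,(\bn/N)^{7/18}/\ln(2N)$ on some instance.
\end{enumerate}
In both cases the losses can be taken to be affine.
\end{thm}
\begin{proof}
Take $r=1$ for (a) and $r=\lfloor\bn\rfloor$ for (b). In both cases $Nr\ge\bn^2/2$. Set
\[
K=\big\lceil C_1\big(Nr\ln(2N)/\bn^2\big)^{1/9}\big\rceil
\]
for a large absolute constant $C_1$. The assumption on $n$ ensures $d\le n$.

\emph{Counting scales.} Because $\kappa$ is uniform, $\pi_i\le1/K$. The quantity $J$ is the expected number of integers $i$ with $\rho_i>0$ and $2^i\ge A$. If $\rho_i>0$, some set $S$ has $[R]=i$, and its largest entry $u_j$ satisfies $[\,|u_j|/\sqrt r\,]\le i\le[\,|u_j|\,]$. Assign $i$ to this $j$. Each $j$ is assigned at most $2+\log_2r$ integers.

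Let $u^*=\max_{j\in T}|u_j|$. In any fixed order of the coordinates, the expected number that precede all elements of $T$ is $(d-s)/(s+1)\le K$. So in expectation at most $K$ coordinates have $|u_j|>u^*$. Every counted $i$ that is assigned to some other coordinate satisfies $2^{-K}u^*/\sqrt s\le2^i<2u^*$, which leaves at most $K+2+\log_2s$ values. Hence $J\le CK\ln(2d)$, and the bound of Lemma~\ref{lem:info} is at most $Cr\ln(2d)/(dK^3)$ for every $u$.

\emph{Linear measurements.} Let $\theta$ be uniform. Consider first the experiment in which the method chooses $u_t$ and sees only $\ip{g_t}{u_t}$, for independent copies $g_t$ of \eqref{eq:hard}. Let $\mathbf P_\theta$ be the law of the transcript, including the method's randomness. The chain rule gives
\[
\frac1d\sum_j\E_\theta\KL(\mathbf P_\theta\,\|\,\mathbf P_{\theta^j})
=\frac1d\sum_t\E\,I(\theta,u_t)\le\frac{CNr\ln(2d)}{\bn^2K^9}\le\frac1{32}.
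\]
In case (a) we used the bound for each $\theta$. In case (b) we used the averaged bound, which applies because $u_t$ is independent of $\theta$. By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbf P_\theta$ and $\mathbf P_{\theta^j}$ is at most $1/8$ on average. Thus the expected fraction of $j\le d$ with $\theta_j\hat w_j\ge0$ is at least $7/16$.

\emph{Two function values.} Jensen's inequality gives $\E\exp(\norm{g}^2/C)\le2$. We can therefore choose $\Lambda=C\sqrt{\ln(2N/\eta)}$ such that
\[
\Prb(\norm{g}>\Lambda)\le\frac1{16N},\qquad \E\big[\norm{g}\ind{\norm{g}>\Lambda}\big]\le\frac{\eta}{64}.
\]
Let $\tilde g=g\ind{\norm{g}\le\Lambda}/\Lambda$ and $F(w,x)=\ip{\tilde g}{w}+\zeta$, where $\zeta$ is independent and uniform on $[-16N,16N]$. This is an admissible instance.

Given $g$, the first value of a round is $\zeta$ shifted by at most $2$. It can thus be coupled with a uniform variable that is independent of $g$ and of the past, with failure probability at most $1/(16N)$. The second value exceeds the first by $\ip{\tilde g}{u_t}$, where $u_t$ is the difference of the query points. Outside an event of probability $1/8$, the whole run therefore agrees with a run of the linear experiment. The expected fraction of $j$ with $\theta_j\hat w_j\ge0$ is then at least $5/16$.

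For $w^\circ=-\theta/\sqrt d$ and $\hat w\in\B$,
\[
\ip{\E g}{\hat w-w^\circ}=\eta\,(1-\ip{\hat w}{w^\circ})\ge\frac\eta2\norm{\hat w-w^\circ}^2\ge\frac{\eta}{2d}\,\#\{j\le d:\theta_j\hat w_j\ge0\}.
\]
Truncation changes the left side by at most $\eta/32$. The error, averaged over $\theta$, is consequently at least
\[
\frac{\eta}{8\Lambda}\ge\frac{c\,K^{-7/2}\sqrt{r/\bn}}{\sqrt{\ln(2N)}}\ge\frac{c\,r^{1/9}\,\bn^{5/18}N^{-7/18}}{\ln(2N)}. \qedhere
\]
\end{proof}

\paragraph{Numerical Precision.}
Rounding errors can play the role of the clutter. This shows that the high precision used by Algorithm~\ref{alg} is a feature of the problem.

\begin{corr}\label{corr:bits}
Let $b\ge1$ be an integer, and suppose that loss values may be altered by up to $2^{-b}$. If $n\ge C\sqrt{bN}$, every method has worst-case error at least $c\,(bN)^{-1/4}/\sqrt{\ln(2bN)}$, even for $\bn=1$.
\end{corr}
\begin{proof}
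In \eqref{eq:hard}, take $q=r=1$, $d=\lceil C_1\sqrt{bN}\rceil$ and $g'=0$. Let $\gamma_0$ be a standard Gaussian variable. Add $2^{-b}\gamma_0/\Lambda$ to the second loss value in the first case of \eqref{eq:hard}, and $12$ times this amount in the second case. Omit the addition if $12|\gamma_0|>\Lambda$, and count this event as a truncation, enlarging the constant in $\Lambda$ if necessary.

The linear experiment now has law \eqref{eq:mixture} with $A=2^{-b}$. Since $R\le\norm{u}\le4$, we have $J\le b+3$, and so $I(\theta,u)\le Cb/d$. The last two steps of the preceding proof apply with $\eta=1/(8\sqrt d)$.
\end{proof}

For fixed $\bn$, the baseline exponent $1/4$ is thus optimal when values have logarithmically many bits. Attaining the exponent $7/18$ requires $N^{5/9}$ bits, up to logarithms.

\section{Conclusion}

A two-point method need not see the active features in order to replace the dimension by their expected number. It does pay for not seeing them: in high dimension, the optimal iteration complexity for convex Lipschitz losses grows as $\epsilon^{-18/7}$ instead of $\epsilon^{-2}$. For oblivious methods, the minimax error is $(\bn/N)^{7/18}$ up to logarithms.

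For methods that adapt their perturbations, our bounds agree in $N$ but differ by a factor $\bn^{1/9}$, and we do not know which is closer to the truth. The precision bounds of Corollaries~\ref{corr:upper} and \ref{corr:bits} do not match either, although the latter already shows that the optimal rate is out of reach at a fixed machine precision. We have not addressed the nonconvex losses considered in \cite{Sokolov18}.

\section*{Supplementary Material}
\appendix
\section{Remaining Proofs}

For a function $\varphi$ on $\R$, write $\bar\varphi(y,t)=\frac12(\varphi(y+t)+\varphi(y-t))$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The size bound follows from $|\psi_a|\le a$. Put $y=g_j$, so that $\E G_j^a=\E\,\bar\psi_a(y,W_j)$. We have $\bar\psi_a(y,0)=\psi_a(y)$. By \eqref{eq:density}, the claim on the mean follows from
\[
\int_0^\infty\big|\bar\psi_a(y,t)-\psi_a(y)\ind{t\le a}\big|\,\frac{dt}{t}\le4|y|.
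\]
As $\psi_a$ is odd and $1$-Lipschitz, $|\bar\psi_a(y,t)|\le|y|$ and $|\bar\psi_a(y,t)-\psi_a(y)|\le t$. If $|y|\le a/2$, the integrand vanishes outside $[a/2,5a/2]$, and the integral is at most $2|y|\ln5\le4|y|$. If $|y|>a/2$, the range $t\le a$ contributes at most $a$, and the range $t>a$ contributes at most $\frac1{2a}\int_\R|\psi_a|=a$. The total is again at most $4|y|$.

Next, $\E(G_j^a)^2=\frac1p\E\,\psi_a(y\pm W_j)^2$. This is at most $a^2/p$, which settles the case $|y|\ge a$. In general, $\psi_a(y\pm W_j)^2\le9y^2$ when $W_j\le2|y|$. When $W_j>2|y|$, we have $W_j/2\le|y\pm W_j|\le3W_j/2$, so the square is at most $\frac94W_j^2\ind{W_j\le4a}$. By \eqref{eq:density}, the latter has mean at most $18a^2pk/B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
By orthogonality of the Legendre polynomials, $\E[Q(\lambda)\lambda^i]=\ind{i=1}$ for $0\le i\le\ell$. Since $|P_i|\le1$ on $[-1,1]$ and $|P_i'(0)|\le i$, we have $|Q(\lambda)|\lesssim1$. The window $\chi$ is bounded and Lipschitz with absolute constants. As $B'\lesssim B$, the size bound follows.

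The factor $(1-\beta_j)/(1-p)$ amounts to conditioning on $\beta_j=0$, which we now do. Then
\[
\ip{g}{u'}=y\pm Xe^{-\tau'},\qquad y=\nu\lambda\ip{g}{\xi},\qquad X=e^{\tau_0}|Z_j|/a .
\]
The sign is uniform because $Z_j$ is symmetric. The sign, $X$, $\tau'$, $\lambda$ and $\xi$ are independent, and $X$ has the law of $W_j/a$. Also $Xe^{-B'}\le\sqrt nNe^{-\ell}\le1/2$.

Let $\mathcal E$ be the event $\nu|\ip{g}{\xi}|\le1/2$. Hoeffding's inequality gives $\Prb(\mathcal E^c)\le2e^{-\ell}\le2\delta/N^2$. Since the size is $\lesssim N$, the event $\mathcal E^c$ contributes $\lesssim\delta$ to each expectation below. On $\mathcal E$, the value $\chi(y\pm t)$ vanishes for all $t\ge0$ outside $[1/2,5/2]$. The probability that $Xe^{-\tau'}$ lies in this interval is at most $\bp\ln5/B'$. This proves $\E\hat g_j^2\lesssim\bp B+\delta$.

For the mean, average over the sign and over $\tau'$, substituting $t=Xe^{-\tau'}$. On $\mathcal E$ this gives
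\[
B'\,\E_{\pm,\tau'}\,\chi(y\pm Xe^{-\tau'})=H_X(y),\qquad
H_X(y):=\int_{1/2}^{5/2}\ind{t\le X}\,\bar\chi(y,t)\,\frac{dt}{t}.
\]
Both sides vanish if $X=0$. The function $H_X$ is bounded and Lipschitz on $\R$, with absolute constants. Therefore
\[
|\E\hat g_j-\E\,\Phi(X)|\lesssim\delta,\qquad
\Phi(X):=\nu^{-1}\,\E_{\lambda,\xi}\big[Q(\lambda)\,\xi_j\,H_X(y)\big].
\]
We distinguish three ranges of $X$.

If $X\le1/2$, then $\Phi(X)=0$.

If $1/2<X<5/2$, then $|\Phi(X)|\lesssim|g_j|$, because flipping $\xi_j$ moves $y$ by at most $2\nu|g_j|$. By \eqref{eq:density}, this range has probability at most $\bp\ln5/B$.

If $X\ge5/2$, then for $|y|\le1/2$,
\[
H_X(y)=\frac12\int_1^2\chi(t)\Big(\frac1{t-y}-\frac1{t+y}\Big)dt=\sum_{i\ge0}c_i\,y^{2i+1},\qquad
c_i=\int_1^2\frac{\chi(t)}{t^{2i+2}}\,dt .
\]
Here $c_0=1$ and $0\le c_i\le1$. The kernel removes the powers of $\lambda$ from $2$ to $\ell$, so on $\mathcal E$,
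\[
\big|\E_\lambda[Q(\lambda)H_X(y)]-\nu\ip{g}{\xi}\big|\lesssim2^{-\ell}\le\delta .
\]
Since $\E[\xi_j\ip{g}{\xi}]=g_j$, we get $|\Phi(X)-g_j|\lesssim\delta$.

Together, the three ranges give $|\E\,\Phi(X)-g_j\Prb(X>1)|\lesssim\bp|g_j|/B+\delta$, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
The atom of $P_\theta$ at zero does not depend on $\theta$. Let $p_\theta$ be the density of the remaining part, and let $\phi_i$ be the density of $\N(0,32\cdot4^i)$. If $[t]=i$, the density of $\N(0,144t^2)$ is at least $\phi_i/3$. The second and third terms of \eqref{eq:mixture} therefore give, for every $\theta$,
\begin{align}
p_\theta\ge c\sum_i(\rho_i+q\pi_i)\,\phi_i .
\label{eq:floor}
\end{align}

Flipping $\theta_j$ affects only the first term of \eqref{eq:mixture}, and only if $j\in S$ and $u_j\ne0$. Fix such an $S$ and a value of $A$. Put $i=[\max\{R,A\}]$ and $\sigma^2=R^2+A^2$, so that $4^{i-1}<\sigma^2\le2\cdot4^i$. The derivative in $m$ of the density of $\N(m,\sigma^2)$ at $y$ has absolute value at most
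\[
C\sigma^{-2}e^{-(y-m)^2/(16\sigma^2)}\le C\sigma^{-2}e^{m^2/(16\sigma^2)}e^{-y^2/(32\sigma^2)}.
\]
The flip moves the mean by $2|u_j|/\sqrt r\le2R$, and along the way $m^2\le2m_\theta^2+8R^2$. So it changes the density of this component by at most
\[
C\,\frac{|u_j|}{2^i\sqrt r}\,\Theta\,\phi_i,\qquad \Theta:=\exp\Big(\frac{m_\theta^2}{8R^2}\Big).
\]
Set $\Theta=1$ when $R=0$. By the definition of $i$, either $[R]=i$ and $A\le2^i$, or $[A]=i$ and $R\le2^i$. Averaging over $S$ and $A$ yields $|p_\theta-p_{\theta^j}|\le Cq\sum_i(\alpha_{ji}+\alpha'_{ji})\phi_i$, where
\begin{align*}
\alpha_{ji}&=\frac{|u_j|}{2^i\sqrt r}\,\Prb(A\le2^i)\;\E_S\big[\Theta\,\ind{j\in S,\,[R]=i}\big],\\
\alpha'_{ji}&=\frac{|u_j|}{2^i\sqrt r}\,\pi_i\;\E_S\big[\Theta\,\ind{j\in S,\,R\le2^i}\big].
\end{align*}
Bound the KL divergence by the chi-squared divergence, and apply \eqref{eq:floor} and the Cauchy--Schwarz inequality. With $0/0=0$,
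\[
\KL(P_\theta\,\|\,P_{\theta^j})\le\int\frac{(p_\theta-p_{\theta^j})^2}{p_{\theta^j}}
\le Cq^2\sum_i\Big(\frac{\alpha_{ji}^2}{\rho_i}+\frac{(\alpha'_{ji})^2}{q\pi_i}\Big).
\]
We have $\Prb(j\in S)=r/d$ and $\sum_{j\in S}u_j^2/r=R^2$. A second use of Cauchy--Schwarz gives
\begin{align*}
\sum_j\alpha_{ji}^2&\le\frac rd\,\Prb(A\le2^i)\;\E_S\big[\Theta^2\,\ind{[R]=i}\big],\\
\sum_j(\alpha'_{ji})^2&\le\frac rd\,\pi_i^2\;\E_S\big[\Theta^2R^24^{-i}\,\ind{R\le2^i}\big].
\end{align*}
If $r=1$, then $\Theta^2\le e^{1/4}$ for every $\theta$. For general $r$, fixed $S$ with $R>0$, and uniform $\theta$, the ratio $m_\theta/R$ is a Rademacher sum of variance one, so $\E_\theta\Theta^2\le\sqrt2$. In either case $\Theta^2$ can be replaced by $2$. The terms in $\alpha_{ji}$ then contribute at most $Cq^2Jr/d$. Since $\sum_iR^24^{-i}\ind{R\le2^i}\le4/3$, the terms in $\alpha'_{ji}$ contribute at most $Cq\,(r/d)\max_i\pi_i$.
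\end{proof}

\end{document}
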